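# Random Hydrodynamic Limits of Balanced Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacLaurin and Vilanova obtained a deterministic hydrodynamic limit for all-to-all excitatory–inhibitory networks with independent Poisson synapses of strength $n^{-1/2}$. It holds until the balanced state loses stability. We prove that after this time the law of large numbers can fail, on an open set of parameters and initial data. We take smooth propensities and asymptotically Gaussian initial data. We assume that stability is lost finitely often on bounded time intervals, and only at nondegenerate subcritical Hopf points whose outgoing orbits, with finitely many exceptions, lead to stable equilibria. The network then converges in law to a piecewise deterministic Markov process. At each Hopf point it jumps to a new balanced state, chosen with probability equal to the Lebesgue density of that state's basin at the Hopf point. These assumptions hold on an open set of two-population networks whose limit is a nearly fair coin toss. With enough populations, they hold on open sets whose limiting mean activity approximates any prescribed law on $L^1([0,T];\mathbb R^d)$.

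## 1. Introduction

The balanced state of van Vreeswijk and Sompolinsky [19] was proposed to explain the variability of cortical activity. Large excitatory and inhibitory inputs cancel, and their fluctuations drive the neurons. In the usual picture this variability belongs to single cells, and averages over a large population are deterministic.

MacLaurin and Vilanova [10] study this picture in a network where each of the $O(n^2)$ synapses is a separate source of Poisson noise. Their limit is Gaussian. Its variances solve an ordinary differential equation, and its means are fixed by the balance of excitation and inhibition. The result stops when the balanced state loses stability. They ask for an example in which this occurs and for a description of what follows. Their later work [11], which allows nonlinear and spatially extended dynamics, stops at the same point. A general conjecture on confinement to balanced states is formulated in [15].

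We show that there need not be any deterministic continuation. Our main result, Theorem 4.1, covers networks that lose stability only at subcritical Hopf points leading to other stable equilibria. It identifies their limit as a jump process with explicit jump probabilities. Theorem 4.3 shows that this limit is random on an open set within the two-population model of [10]. Theorem 4.4 shows that, with more populations, the limit can approximate an arbitrary stochastic process. No noise source is shared between neurons, no symmetry is needed, and the initial data may be deterministic and linearly stable. This cannot happen with Lipschitz interactions of strength $n^{-1}$, where the limit is deterministic on every bounded time interval [17].

The mechanism is as follows. The means relax $\sqrt n$ times faster than the variances, so the variances act as slowly moving bifurcation parameters. After a Hopf point the means spiral outwards, making about $n^{1/4}$ turns, up to logarithms. A very small change in the amplitude of the spiral shifts its exit angle by many turns. We prove that the synaptic noise makes this angle uniform.

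Random limits are known for Hawkes networks with $n^{-1/2}$ scaling [6, 14]. There each spike reaches all neurons, which gives a common noise of order one, and the mean weight is tuned to zero. Common jumps also arise from independent heavy-tailed shocks under a critical scaling [20]. Randomness that survives a vanishing-noise limit is often called spontaneous stochasticity; see [5] for a theorem on non-Lipschitz equations. In slow–fast systems the classical example is separatrix crossing [2, 13].

Several of the dynamical ingredients are also known. Bifurcations with an indeterminate outcome were described in [18]. Delayed passage through a Hopf point is treated in [12], and the shortening of the delay by noise in [1]; see also [3, 9]. The label that we attach to an outgoing orbit is the analogue of the Fatou coordinate of a parabolic fixed point. To our knowledge, the selection law proved here and the robust failure of the law of large numbers in balanced networks are new.

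## 2. Model Outline

There are $P\ge2$ populations of $n$ neurons each. Population $\beta$ is excitatory ($\chi_\beta=1$) or inhibitory ($\chi_\beta=-1$). The state of neuron $j$ in population $\alpha$ satisfies
$$
u^j_\alpha(t)=u^j_\alpha(0)-\frac1{\tau_\alpha}\int_0^tu^j_\alpha\,dt'+n^{-1/2}\sum_{\beta=1}^P\chi_\beta C_{\alpha\beta}\sum_{k=1}^nZ^{jk}_{\alpha\beta}(t).
$$
Here $\tau_\alpha>0$ and $C_{\alpha\beta}\ge0$. The counting process $Z^{jk}_{\alpha\beta}$ has intensity $f_{\alpha\beta}(u^k_\beta(t-))$. These processes are time changes of independent unit Poisson processes, which are independent of the initial data. The model of [10] has one population of each sign.

### 2.1. Notation

We write $\varepsilon=n^{-1/2}$ and $L=\log(1/\varepsilon)$. The notation $\tilde O(x)$ means $O(L^Cx)$ for a nonrandom constant $C$. An event holds *with high probability* (w.h.p.) if its probability tends to one. The empirical measure of population $\alpha$ is $\hat\mu^n_{\alpha,t}=n^{-1}\sum_j\delta_{u^j_\alpha(t)}$. The 1-Wasserstein distance is $d_W$, the Gaussian law with mean $v$ and variance $K$ is $N(v,K)$, and $W$ is a standard normal variable. Along trajectories, dots denote derivatives in $t$ and primes denote derivatives in the fast time $s=t/\varepsilon+\text{const}$.

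## 3. Assumptions

The first two assumptions strengthen the regularity and initial convergence required in [10].

**Hypothesis 3.1.** Each $f_{\alpha\beta}$ is positive and smooth, and its derivative is a Schwartz function.

**Hypothesis 3.2.** There are $m\in\mathbb R^P$ and $k\in(0,\infty)^P$ such that, w.h.p., $d_W(\hat\mu^n_{\alpha,0},N(m_\alpha,k_\alpha))\le n^{-1/2}\log n$ for every $\alpha$.

These allow tanh sigmoids, and initial data given either by independent Gaussian samples or by Gaussian quantiles. For fixed signs, a *network* is a tuple $(C,\tau,f,m,k)$ satisfying Hypothesis 3.1. Open sets of networks refer to the supremum norm for $f$ and the Euclidean norm for the other entries.

Set $\bar f_{\alpha\beta}(v,K)=\mathbb Ef_{\alpha\beta}(v_\beta+\sqrt{K_\beta}\,W)$ and
$$
F_\alpha=\sum_\beta\chi_\beta C_{\alpha\beta}\bar f_{\alpha\beta},\qquad
\Sigma_\alpha=\sum_\beta C_{\alpha\beta}^2\bar f_{\alpha\beta},\qquad
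G_\alpha=-\frac{2K_\alpha}{\tau_\alpha}+\Sigma_\alpha,\qquad J=\partial_vF .
$$
Because of the Gaussian smoothing, $F$ and $G$ depend continuously on the network in $C^\infty_{\rm loc}(\mathbb R^P\times(0,\infty)^P)$.

A *sink* is an equilibrium whose eigenvalues all have negative real part. As in [10], the *balanced manifold* $\mathcal U$ consists of the pairs $(v,K)$ for which $v$ is a sink of $F(\cdot,K)$. It carries the flow
$$
\dot K=G(\bar v,K),\qquad F(\bar v,K)=0. \tag{3.1}
$$

We call an equilibrium $v^*$ of a smooth vector field a *weak source* if it has simple eigenvalues $\pm i\omega$ with $\omega>0$, its other eigenvalues have negative real part, and its first Lyapunov coefficient is positive. An *outgoing orbit* is a nonconstant orbit that tends to $v^*$ as $s\to-\infty$. A *destination* is a sink that attracts an outgoing orbit.

A pair $(v^*,K^*)$ is a *branch point* if the following hold.

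1. The point $v^*$ is a weak source of $F(\cdot,K^*)$.
2. We have $\gamma:=\nabla\lambda(K^*)\cdot G(v^*,K^*)>0$, where $\lambda(K)$ is the real part of the critical eigenvalues at the zero of $F(\cdot,K)$ near $v^*$.
3. All but finitely many outgoing orbits converge to sinks.

**Hypothesis 3.3.** The point $m$ lies in the basin of a sink $w_0$ of $F(\cdot,k)$. Start at $(w_0,k)$ and follow (3.1) in $\mathcal U$. On arrival at a branch point $(v^*,K^*)$, restart from $(w,K^*)$, where $w$ is any destination. For every sequence of choices, this procedure reaches time $T$ after finitely many jumps.

We call the resulting right-continuous paths *balanced paths*.

## 4. Results

By Lemma 4.2 below, a branch point has finitely many destinations, each with a probability $p(w)$. By König's lemma there are finitely many balanced paths. For a balanced path $Y=(\bar v,K)$, let $p_Y$ be the product of the numbers $p(w)$ over its jumps. This defines a piecewise deterministic Markov process. Let $\mathcal T$ be the finite set consisting of $0$ and the jump times of all balanced paths.

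**Theorem 4.1.** *Assume Hypotheses 3.1–3.3. For every balanced path $Y=(\bar v,K)$ and every sufficiently small $\delta>0$,*
$$
\lim_{n\to\infty}\mathbb P\Big(\sup_{t\le T,\ \operatorname{dist}(t,\mathcal T)\ge\delta}\ \max_\alpha\ d_W\big(\hat\mu^n_{\alpha,t},N(\bar v_\alpha(t),K_\alpha(t))\big)\le\delta\Big)=p_Y .
$$

**Lemma 4.2.** *Let $v^*$ be a weak source, all but finitely many of whose outgoing orbits converge to sinks. It has finitely many destinations. For each destination $w$, with basin $\mathcal B(w)$, the density*
$$
p(w)=\lim_{r\to0}\frac{\operatorname{Leb}\{v\in\mathcal B(w):|v-v^*|<r\}}{\operatorname{Leb}\{v:|v-v^*|<r\}}
$$
*exists and is positive, and $\sum_wp(w)=1$.*

The next two theorems verify Hypothesis 3.3 on open sets.

**Theorem 4.3.** *Take one excitatory and one inhibitory population, and let $\delta>0$. There is a nonempty open set of networks for which Hypothesis 3.3 holds for every $T$ and there are exactly two balanced paths on $[0,\infty)$. The paths agree up to a finite time $\eta>0$, after which their excitatory means differ by at least $3$. Each has probability within $\delta$ of $1/2$. The set contains a network with increasing propensities and $(m,k)\in\mathcal U$.*

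For these networks $\hat\mu^n_{e,t}$ has no deterministic limit at any $t>\eta$. For independent Gaussian initial data, propagation of chaos therefore fails [17, Proposition 2.2].

**Theorem 4.4.** *Let $\Pi$ be an $M\times M$ stochastic matrix with $M\ge2$, let $o_1,\dots,o_M\in\mathbb R^d$, and let $h,\delta>0$. For some $P$ and some signs, there is a nonempty open set of networks that satisfy Hypothesis 3.3 for every $T$ and whose limit has the following properties.*

1. *With $t_0=0$, the jump times $t_1<t_2<\cdots$ satisfy $|t_{l+1}-t_l-h|<\delta$ for all $l\ge0$.*
2. *The outcome of the $l$th jump has a label $j_l\in\{1,\dots,M\}$. With $j_0=1$, we have $|\mathbb P(j_{l+1}=j\mid j_0,\dots,j_l)-\Pi_{j_lj}|<\delta$ for all $l$ and $j$.*
3. *On $[t_l,t_{l+1})$, the vector $(\bar v_1,\dots,\bar v_d)$ is within $\delta$ of $o_{j_l}$.*

*The set contains a network with nondecreasing propensities. Consequently, every nonempty weakly open set of probability laws on $L^1([0,T];\mathbb R^d)$ contains the law of $(\bar v_1,\dots,\bar v_d)$ for all networks in some nonempty open set.*

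## 5. Proof Overview

We use the decomposition $u^j_\alpha=v^n_\alpha+x^j_\alpha$ introduced in [10]. Put $Q^n_{\alpha\beta}=n^{-1}\sum_jf_{\alpha\beta}(u^j_\beta)$ and $\Sigma^n_\alpha=\sum_\beta C_{\alpha\beta}^2Q^n_{\alpha\beta}$. Starting from $(m,k)$, define
$$
\dot v^n_\alpha=-\frac{v^n_\alpha}{\tau_\alpha}+\frac1\varepsilon\sum_\beta\chi_\beta C_{\alpha\beta}Q^n_{\alpha\beta},\qquad
\dot K^n_\alpha=-\frac{2K^n_\alpha}{\tau_\alpha}+\Sigma^n_\alpha .
$$
Then $x^j_\alpha(t)-x^j_\alpha(0)+\tau_\alpha^{-1}\int_0^t x^j_\alpha$ is a martingale with predictable bracket $\int_0^t\Sigma^n_\alpha$. It makes jumps of size $O(\varepsilon)$ at rate $O(n)$, and no two neurons jump together. On $[0,T]$, the process $K^n$ stays in a fixed compact subset of $(0,\infty)^P$ and has bounded derivative. Write
$$
D_\alpha(\varphi,t)=n^{-1}\sum_j\varphi(x^j_\alpha(t))-\int\varphi\,dN(0,K^n_\alpha(t)).
$$
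The first lemma needs no stability assumption. It is proved in the Appendix.

**Lemma 5.1.** *Let $\varphi$ be smooth, with bounded derivatives of every order $\ge1$, and let $r<\infty$. There is a constant $C$ such that, w.h.p., $|D_\alpha(\varphi(w+\cdot),t)|\le C\varepsilon L$ for all $t\le T$ and $|w|\le r$.*

Hence, w.h.p., as long as $v^n$ stays in a given bounded set,
$$
\varepsilon\dot v^n=F(v^n,K^n)+O(\varepsilon L),\qquad \dot K^n=G(v^n,K^n)+O(\varepsilon L). \tag{5.1}
$$
Applying the lemma to $\sqrt{1+x^2}$ and to a countable convergence-determining family of test functions also gives
$$
\sup_{t\le T}d_W\big(\hat\mu^n_{\alpha,t},N(v^n_\alpha(t),K^n_\alpha(t))\big)\to0\quad\text{in probability.} \tag{5.2}
$$

Next we label the outgoing orbits of a weak source $v^*$ of a field $X$. By the Poincaré–Dulac theorem [4, Chapter 2], there are *normal coordinates* $(z,y)\in\mathbb C\times\mathbb R^{P-2}$ centred at $v^*$ in which
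$$
z'=(R_0(\rho)+i\Omega_0(\rho))z+O_7,\qquad y'=(A+O_1)y+O_7. \tag{5.3}
$$
Here $\rho=|z|^2$, $O_l=O((|z|+|y|)^l)$, and the eigenvalues of $A$ have negative real part. The real polynomials $R_0,\Omega_0$ satisfy $R_0(\rho)=a\rho+O(\rho^2)$ with $a>0$, and $\Omega_0(0)=\omega$. Fix a small $r_0>0$ and set
$$
\Theta=\arg z+\Phi(\rho)\pmod{2\pi},\qquad \Phi(\rho)=\int_\rho^{r_0^2}\frac{\Omega_0(x)}{2xR_0(x)}\,dx .
$$
This quantity is conserved if the remainder in the $z$ equation is dropped.

**Lemma 5.2.** *(a) Near $v^*$, the outgoing orbits and $v^*$ form a smooth surface. Along each outgoing orbit $\Theta$ has a limit as $s\to-\infty$, called its label. Each $\vartheta\in\mathbb R/2\pi\mathbb Z$ labels exactly one orbit. The first point $\Gamma(\vartheta)$ of that orbit with $|z|=r_0$ depends continuously on $\vartheta$.*

*(b) Let $v_l$ be absolutely continuous curves whose starting points $(z_l,y_l)$ satisfy $0<|z_l|\to0$, $|y_l|=O(|z_l|)$ and $\Theta\to\vartheta$. Suppose that $|v_l'-X(v_l)|\le|z_l|^7$. Then $v_l$ reaches $|z|=r_0$ in time $O(|z_l|^{-2})$, at a point that tends to $\Gamma(\vartheta)$. The same holds with $X$ replaced by fields $X_l\to X$ in $C^\infty_{\rm loc}$ that have weak sources and normal coordinates converging to those of $X$.*

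The third lemma follows the network along one segment of a balanced path. Since $J$ is invertible at both ends of a segment, we may extend the solution of (3.1) slightly beyond them.

**Lemma 5.3.** *Let $(\bar v,K)$ be a segment that starts from $(w,K_0)\in\mathcal U$ at time $t_0$. Assume (5.1). Suppose that at a stopping time $t_n=t_0+\tilde O(\varepsilon^{1/2})$ we have $K^n=K_0+\tilde O(\varepsilon^{1/2})$, and $v^n$ lies in a fixed compact subset of the basin of $w$ for $F(\cdot,K_0)$. Then*
$$
|v^n-\bar v|+|K^n-K|=\tilde O(\varepsilon^{1/2})\quad\text{on }[t_n+\varepsilon L^2,\,t_n^-].
$$
*If the segment stays in $\mathcal U$ up to time $T$, then $t_n^-=T$. If it ends at a branch point at time $\eta<T$, then $t_n^-=\eta+\tilde O(\varepsilon^{1/2})$ is a stopping time at which*
$$
|v^n-v^*|+|K^n-K^*|=\tilde O(\varepsilon^{1/2}),\qquad\lambda(K^n)=-\varepsilon^{1/2}L. \tag{5.4}
$$

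The main step is that the network leaves a branch point along an orbit with a uniform label, whatever its past.

**Lemma 5.4.** *Let $(v^*,K^*)$ be a branch point. Condition on events that are determined at stopping times $t_n^-$, have probabilities bounded away from zero, and on which (5.4) holds and $t_n^-\to\eta<T$. Then there are normal coordinates and stopping times $t_n^+\ge t_n^-$ such that $t_n^+-t_n^-=\tilde O(\varepsilon^{1/2})$ w.h.p., and $v^n(t_n^+)$ converges in law to $\Gamma(\vartheta)$ with $\vartheta$ uniform.*

The proof of Lemma 4.2 will show that, for any normal coordinates,
$$
p(w)=\frac1{2\pi}\operatorname{Leb}\{\vartheta:\Gamma(\vartheta)\in\mathcal B(w)\}. \tag{5.5}
$$

*Proof of Theorem 4.1.* Decreasing $T$ slightly if necessary, assume $T\notin\mathcal T$. Fix $Y$ and a small $\delta'>0$. For each jump of $Y$, with destination $w$, use (5.5) to choose a compact subset of $\mathcal B(w)$ whose interior contains $\Gamma(\vartheta)$ with probability at least $p(w)-\delta'$.

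Lemma 5.3 applies at time $0$. Condition on the event that its estimates hold up to $t_n^-$, and apply Lemma 5.4. With conditional probability at least $p(w)-\delta'-o(1)$, the point $v^n(t_n^+)$ lies in the chosen compact set. Since $\dot K^n$ is bounded, Lemma 5.3 then applies again at $t_n^+$.

Repeat this along $Y$, use (5.2), and let $\delta'\to0$. The probability in the theorem then has lower limit at least $p_Y$. For small $\delta$, the events belonging to different paths are disjoint. Since $\sum_Yp_Y=1$, each probability converges to $p_Y$. ∎

### 5.1. Proofs

*Proof of Lemma 5.2.* (a) Take a local centre manifold [4, Chapter 1]. On it $y=O(\rho)$ and $\rho'\asymp\rho^2$, so it consists of $v^*$ and outgoing orbits. It attracts nearby orbits exponentially, so it contains every half-orbit that stays near $v^*$ for all negative times. It is therefore unique. It is of class $C^l$ near $v^*$ for each $l$, and hence smooth by invariance.

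On this surface write $z=\sqrt\rho\,e^{i\theta}$. Then
$$
\rho'=2\rho R_0(\rho)+O(\rho^4),\qquad\theta'=\Omega_0(\rho)+O(\rho^3),\qquad \frac{d\Theta}{d\rho}=O(1). \tag{5.6}
$$
The last estimate uses $d\Phi/d\rho=O(\rho^{-2})$. The $\theta$-derivatives of the remainders obey the same bounds. Thus $\Theta$ solves a differential equation in $\rho\in(0,r_0^2]$ whose right side is bounded and uniformly Lipschitz in $\Theta$. Its solution map from $\rho=0$ to $\rho=r_0^2$ is a homeomorphism of the circle. This proves (a).

(b) Choose a Euclidean norm in which $A$ is dissipative, and a constant $C_0$ with $|y_l|\le C_0|z_l|$. Take $r_1\le r_0$ small. In the region $|z_l|\le|z|\le r_1$, $|y|\le C_0|z|$, all errors in (5.3) are $O(|z|^7)$, so (5.6) holds. On the boundary $|y|=C_0|z|$, the norm $|y|$ decreases while $|z|$ increases. The curve therefore stays in this region until it reaches $|z|=r_1$, after a time of order $|z_l|^{-2}$.

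Shift that time to $0$. By the Arzelà–Ascoli theorem, subsequences converge locally uniformly to solutions of $v'=X(v)$ on $(-\infty,0]$. Any limit satisfies $|y|\le C_0|z|$, $\rho'\asymp\rho^2$ and $|\Theta-\vartheta|\le C\rho$. It is therefore the outgoing orbit with label $\vartheta$. Continuous dependence carries the convergence from radius $r_1$ to radius $r_0$. All the constants are uniform for a convergent sequence of fields and coordinates. ∎

*Proof of Lemma 4.2.* Removing the exceptional labels leaves finitely many arcs. Basins are open and disjoint, so $\Gamma$ maps each arc into a single basin. Hence there are finitely many destinations, and the right sides of (5.5) are positive and sum to one.

Take a uniform point in the ball of radius $r$ about $v^*$. The density of its rescaled coordinates $(z,y)/r$ converges in $L^1$ as $r\to0$. In particular, $|y|/|z|$ is tight. On compact subsets of $(0,\infty)$, the function $x\mapsto\Phi(r^2x)$ has first derivative at least $cr^{-2}$ in modulus, and second derivative $O(r^{-2})$. Approximate the limiting density by smooth functions compactly supported in $\{z\ne0\}$, and integrate by parts in $x=|z/r|^2$. This gives $\mathbb Ee^{il\Theta}\to0$ for each integer $l\neq0$.

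By Lemma 5.2(b), the point where the orbit reaches $|z|=r_0$ converges in law to $\Gamma(\vartheta)$ with $\vartheta$ uniform. The lower density of the open set $\mathcal B(w)$ is therefore at least the right side of (5.5). These lower bounds sum to one, so the densities exist and (5.5) holds. ∎

The same argument applies within the surface of outgoing orbits, in any chart, because $z$ restricts to a normal coordinate there. Hence **$p(w)$ depends only on the flow on that surface**. We use this in Section 6.

*Proof of Lemma 5.3.* While $K^n(t)$ is close to $K(t)$, let $V^n(t)$ be the zero of $F(\cdot,K^n(t))$ near $\bar v(t)$, and put $q=v^n-V^n$. Since $J$ is invertible, $\dot V^n=O(1)$.

Suppose that the segment ends at a branch point, and fix a small $\delta_0>0$. Let $t_n^-$ be the first time after $\eta-\delta_0$ at which $\lambda(K^n)=-\varepsilon^{1/2}L$. Put $\Delta=1$ before $\eta-\delta_0$, and $\Delta=|\lambda(K^n)|$ afterwards. For a segment that stays in $\mathcal U$, put $\Delta=1$ throughout.

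There are uniformly equivalent inner products, smooth in $(t,K^n)$, such that $\langle q,Jq\rangle\le-c\Delta\|q\|^2$ up to time $t_n^-$. Away from $\eta$ they come from the Lyapunov equation. Near $\eta$, split off the critical eigenspace, on which $J$ is conjugate to multiplication by a complex number with real part $\lambda$. A convex combination joins the two choices. By (5.1),
$$
\frac d{dt}\|q\|\le-\varepsilon^{-1}\big(c\Delta-C\|q\|\big)\|q\|+CL .
$$

By continuous dependence, $\|q\|$ falls below any given constant within bounded fast time. The inequality then brings it below $\varepsilon^{1/2}$ within time $O(\varepsilon L)$. If $\Delta\ge\varepsilon^{1/2}L$ and $\|q\|=C_1\varepsilon^{1/2}$, the right side is negative for large $C_1$ and $n$. Hence $q=O(\varepsilon^{1/2})$ from then until $t_n^-$.

Gronwall's inequality gives $K^n-K=\tilde O(\varepsilon^{1/2})$, which also keeps $K^n$ in the region where $V^n$ is defined. Finally, $\lambda(K(t))=\gamma(t-\eta)+O((t-\eta)^2)$ gives the estimate on $t_n^-$ and (5.4). ∎

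*Proof of Lemma 5.4.* Put $S=\gamma^{-1}\varepsilon^{-1/2}L$, and choose fast time so that $t_n^-$ corresponds to $s=-S$. The conditioning preserves martingale properties after this time, and it preserves statements that hold w.h.p.

**Step 1: reduction to finitely many variables.** For $0\le l<40$, put
$$
\xi_{\alpha\beta l}=D_\beta\big(f^{(l)}_{\alpha\beta}(v^*_\beta+\cdot),t\big).
$$
Lemma 5.1 gives $\xi=\tilde O(\varepsilon)$. By Taylor's formula,
$$
Q^n_{\alpha\beta}=\bar f_{\alpha\beta}(v^n,K^n)+\sum_{l<40}\frac{\xi_{\alpha\beta l}}{l!}(v^n_\beta-v^*_\beta)^l+O(|v^n-v^*|^{40}).
$$
For each of these test functions $\varphi$, Itô's formula and Gaussian integration by parts give
$$
dD_\beta(\varphi,t)=\Big[-\tau_\beta^{-1}D_\beta(x\varphi',t)+\tfrac12\Sigma^n_\beta D_\beta(\varphi'',t)+O(\varepsilon)\Big]dt+dM^\varphi_\beta .
$$
By Hypothesis 3.1, Lemma 5.1 applies to $x\varphi'$ and $\varphi''$. The drift is therefore $\tilde O(\varepsilon^2)$ per unit of fast time. The martingales have jumps $O(\varepsilon^3)$, are orthogonal for different $\beta$, and satisfy
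$$
\frac d{ds}\langle M^\varphi_\beta,M^\psi_\beta\rangle=\varepsilon^3\Big(\Sigma^n_\beta\int\varphi'\psi'\,dN(0,K^n_\beta)+\tilde O(\varepsilon)\Big). \tag{5.7}
$$
Thus, near the origin, the vector $\mathbf X=(v^n-v^*,K^n-K^*,\xi,\varepsilon)$ satisfies
$$
d\mathbf X=\mathcal V(\mathbf X)\,ds+\tilde O(\varepsilon^2+|\mathbf X|^{40})\,ds+dM .
$$
The field $\mathcal V$ is smooth, does not depend on $n$, and vanishes at $0$. Its $K$-component is $\varepsilon G$, and its $\xi$- and $\varepsilon$-components are zero.

**Step 2: normal form.** The linear part of $\mathcal V$ is block triangular, with diagonal blocks $J$ and a nilpotent matrix. Since $J$ is invertible, adding a linear function of the other variables to $v$ makes it block diagonal.

Consider the fields whose $(K,\xi)$-components are divisible by $\varepsilon$ and whose $\varepsilon$-component vanishes. This class is preserved by the Lie bracket with the linear part. It is also preserved by near-identity changes of variables whose nonlinear part lies in the class. The Poincaré–Dulac procedure can therefore be carried out within it. We obtain coordinates $(z,y,\kappa,\varepsilon)$, with $\kappa=(K-K^*,\xi)+O(\varepsilon|\mathbf X|)$, in which $\mathcal V$ reads, up to $O(|\mathbf X|^{40})$,
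$$
z'=(R+i\Omega)z,\qquad\kappa'=\varepsilon g,\qquad y'=(A+O(|\mathbf X|))y. \tag{5.8}
$$
Here $R,\Omega,g$ are real polynomials in $(\rho,\kappa,\varepsilon)$. Indeed, the resonant monomials in the $z$ and $\kappa$ equations do not contain $y$ and commute with rotations of $z$. Those in the $y$ equation all contain $y$.

Setting $\kappa=0$ and $\varepsilon=0$ gives normal coordinates for $F(\cdot,K^*)$. Also $R(0,(K-K^*,0),0)=\lambda(K)+O(|K-K^*|^2)$ and $g(0)=(G(v^*,K^*),0)$. Hence
$$
R(0)=0,\qquad\partial_\rho R(0)=a>0,\qquad\Omega(0)=\omega,\qquad\partial_\kappa R(0)\cdot g(0)=\gamma .
$$

Let $s_*$ be the first time at which $|z|\ge\varepsilon^{1/20}$, or $|y|+|\kappa|\ge\varepsilon^{2/5}$, or $s=S$. The estimates below hold w.h.p., uniformly up to $s_*$. Whenever an estimate bounds the integrand of a later stochastic integral, we stop that integral when the estimate first fails.

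Up to $s_*$ we have $|\mathbf X|^{40}=O(\varepsilon^2)$. By Itô's formula, the network satisfies (5.8) with added errors $dE_z,dE_\kappa,dE_y$. Each error is a drift $\tilde O(\varepsilon^2)\,ds$ plus a martingale with jumps $O(\varepsilon^3)$ and bracket $O(\varepsilon^3)\,ds$. For a predictable process $\mathsf H$ bounded by a nonrandom number $h_n$, inequality (A.1) of the Appendix gives
$$
\sup_s\Big|\int_{-S}^s\mathsf H\,dE\Big|=h_n\,\tilde O(\varepsilon^{5/4}). \tag{5.9}
$$
With (5.4) and the stability of $A$, this implies $y,\kappa=\tilde O(\varepsilon^{1/2})$. Since $g=g(0)+O(\varepsilon^{1/10})$, we get $\kappa(s)=\kappa(-S)+\varepsilon(s+S)g(0)+\tilde O(\varepsilon^{3/5})$. By (5.4), $R(0,\kappa(-S),\varepsilon)=-\gamma\varepsilon S+\tilde O(\varepsilon)$. Therefore
$$
R(0,\kappa,\varepsilon)=\gamma\varepsilon s+\tilde O(\varepsilon^{3/5}),\qquad R=R(0,\kappa,\varepsilon)+(a+o(1))\rho,\qquad\Omega=\omega+o(1). \tag{5.10}
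$$

The noise in $z$ is automatically nondegenerate. Let $\mathsf e=\partial_vz(0)$, so that $\mathsf eJ=i\omega\mathsf e$. The linear part of (5.8) gives $\partial z/\partial\xi_{\alpha\beta0}=\mathsf e_\alpha\chi_\beta C_{\alpha\beta}/(i\omega)$ at the origin, and the derivatives with $l\ge1$ vanish there. By (5.7), the martingale part $M_z$ of $E_z$ satisfies
$$
d\langle M_z,\overline{M_z}\rangle=\varepsilon^3(\sigma^2+o(1))\,ds,\qquad d\langle M_z,M_z\rangle=\varepsilon^3(\sigma_1+o(1))\,ds,
$$
for constants $\sigma^2$ and $\sigma_1$. Jensen's inequality gives
$$
\sigma^2=\frac1{\omega^2}\sum_\beta\Sigma_\beta\,\mathbb E\Big|\sum_\alpha\mathsf e_\alpha\chi_\beta C_{\alpha\beta}f'_{\alpha\beta}\big(v^*_\beta+\sqrt{K^*_\beta}\,W\big)\Big|^2\ge\sum_\beta\Sigma_\beta|\mathsf e_\beta|^2>0 .
$$
Here each $\Sigma_\beta=\Sigma_\beta(v^*,K^*)$ is positive, because no row of $J$ vanishes.

**Step 3: the linear stage.** Define
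$$
I(s)=\tfrac12\gamma\varepsilon S^2+\int_{-S}^s(R+i\Omega),\qquad\zeta=e^{-I}z .
$$
Then $d\zeta=e^{-I}dE_z$ and $\zeta(-S)=O(e^{-L^2/(2\gamma)})$. By (5.10),
$$
\operatorname{Re}I(s)=\tfrac12\gamma\varepsilon s^2+(a+o(1))\int_{-S}^s\rho+o(1). \tag{5.11}
$$
So $|e^{-I}|\le2e^{-\gamma\varepsilon s^2/2}$, and (5.9) gives $\zeta=\tilde O(\varepsilon^{5/4})$.

Fix $B>0$, and define $0<s_1<s_2$ by
$$
e^{-\gamma\varepsilon s_1^2/2}=B\varepsilon^{1/2}L^{3/4},\qquad e^{-\gamma\varepsilon s_2^2/2}=\varepsilon^{3/4}.
$$
We claim that $z=\tilde O(\varepsilon^{1/2})$ on $[-S,s_2]$. It suffices to prove this up to the first time at which $\rho\ge\varepsilon^{3/4}$. Until then $\int\rho=o(1)$.

For $0\le s\le s_2$, the claim follows from (5.11) and the bound on $\zeta$. For $s\le0$, put $\tilde E=\int e^{-i\operatorname{Im}I}dE_z$ and $\tilde z=e^{-i\operatorname{Im}I}z-\tilde E$. Then $\tilde z'=R\tilde z+R\tilde E$, where $R\le\tilde O(\varepsilon^{3/5})$, $|R|=\tilde O(\varepsilon^{1/2})$ and $\tilde E=\tilde O(\varepsilon^{5/4})$. Gronwall's inequality proves the claim.

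In particular $s_*>s_2$, and $\operatorname{Re}I=\gamma\varepsilon s^2/2+o(1)$ on $[-S,s_2]$. Write $\Lambda=\sqrt{\varepsilon L}$ and
$$
\zeta_1=\frac{\zeta(s_1)}{\varepsilon^{5/4}},\qquad\zeta_2=\frac{\zeta(s_2)-\zeta(s_1)}{B\Lambda\varepsilon^{5/4}} .
$$
The drift contributes $\tilde O(\varepsilon^{1/4})$ to each of these. Their martingale parts have vanishing jumps. Since $\gamma\varepsilon s_1\sim\sqrt\gamma\,\Lambda$, their Hermitian brackets tend to $\sigma^2\sqrt{\pi/\gamma}$ and $\sigma^2/(2\sqrt\gamma)$ respectively.

Their non-Hermitian brackets tend to zero. Indeed, on each interval of length $\pi/\omega$, the weight $e^{-\gamma\varepsilon s^2}$ is constant up to a factor $1+o(1)$, and $e^{-2i\operatorname{Im}I}$ has integral $o(1)$.

By the martingale central limit theorem, stated in the Appendix, $\zeta_1$ and $\zeta_2$ converge to nondegenerate rotation-invariant complex Gaussians. The limiting laws do not depend on $B$. The argument for $\zeta_2$ remains valid after conditioning on any events determined at time $s_1$ whose probabilities are bounded below. Hence $\zeta_2$ is asymptotically independent of the history up to $s_1$.

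**Step 4: the nonlinear stage.** We may assume $L^{-1}\le|\zeta_1|\le L$. For $s_1\le s\le s_*$, put
$$
\hat z=e^{I}\zeta(s_2),\qquad\hat\rho=|\hat z|^2,\qquad\hat\kappa=\kappa(s_1)+\varepsilon\int_{s_1}^sg .
$$
By (5.9), $\zeta(s)-\zeta(s_2)$ is $\tilde O(\varepsilon^{7/4})$ on $[s_1,s_2]$ and $\tilde O(\varepsilon^2)$ afterwards. By (5.10), $R\ge c(\Lambda+\hat\rho)$ on $[s_1,s_*]$. Consequently
$$
|\hat\kappa-\kappa|+|\hat\rho-\rho|=\tilde O(\varepsilon^{5/4}+\varepsilon^{3/4}\hat\rho)=\tilde O(\varepsilon^{3/4})\,R. \tag{5.12}
$$

The variable $\ell=\log|\hat z|$ starts at $-\frac34L+O(\log L)$ and increases at rate $R\ge c\Lambda$. Since $s_1+L/\Lambda=o(S)$, the time $s_*$ is the time at which $|z|$ reaches $\varepsilon^{1/20}$. At that time $\ell=\ell_*+\tilde O(\varepsilon^{3/4})$, where $\ell_*=-L/20$.

Use $\ell$ as the independent variable. By (5.12), the pair $(\hat\kappa,\arg\hat z)$ solves
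$$
\frac{d\kappa}{d\ell}=\frac{\varepsilon g}{R}(e^{2\ell},\kappa,\varepsilon),\qquad\frac{d\theta}{d\ell}=\frac\Omega R(e^{2\ell},\kappa,\varepsilon), \tag{5.13}
$$
with errors $\tilde O(\varepsilon^{5/4})$ and $\tilde O(\varepsilon^{1/4})$ respectively. Within a small multiple of $\Lambda$ of $\hat\kappa$, the right sides have Lipschitz constants $O(1/L)$ and $O(\Lambda^{-2})$ in $\kappa$. The range of $\ell$ has length $O(L)$. By Gronwall's inequality, the accumulated errors are again $\tilde O(\varepsilon^{5/4})$ and $\tilde O(\varepsilon^{1/4})$.

Let $H(\ell,\kappa)$ be the increment of $\theta$ along the exact solution of (5.13) from $(\ell,\kappa)$ to $\ell_*$. We have shown that
$$
\arg z(s_*)=\arg\hat z(s_1)+H\big(\log|\hat z(s_1)|,\kappa(s_1)\big)+o(1)\pmod{2\pi}.
$$
By definition, $\hat z(s_1)=z(s_1)(1+B\Lambda\zeta_2/\zeta_1)$. Lemma 5.5 below applies by (5.10), and gives
$$
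\arg z(s_*)=\theta_1-\frac{\omega B}{\sqrt{2\gamma}}\operatorname{Re}\frac{\zeta_2}{\zeta_1}+o(1)\pmod{2\pi}
$$
in probability. Here $\theta_1=\arg z(s_1)+H(\log|z(s_1)|,\kappa(s_1))$ is determined at time $s_1$.

Let $\zeta_1^\infty$ have the limiting law of $\zeta_1$. By Step 3, for every integer $l\ne0$,
$$
\limsup_{n\to\infty}\big|\mathbb Ee^{il\arg z(s_*)}\big|\le\mathbb E\exp\big(-cl^2B^2/|\zeta_1^\infty|^2\big),
$$
with $c>0$ independent of $B$. The left side does not depend on $B$. Letting $B\to\infty$ shows that $\arg z(s_*)$ is asymptotically uniform.

**Step 5: exit.** At time $s_*$, the normal coordinates of $v^n$ for $F(\cdot,K^*)$ differ from $(z,y)$ by $\tilde O(\varepsilon^{1/2})$. Also $|z|=\varepsilon^{1/20}+O(\varepsilon^3)$ and $\nabla\Theta=O(\varepsilon^{-3/20})$. Hence $\Theta(v^n)$ equals $\arg z(s_*)$ plus a nonrandom angle plus $o(1)$. It is therefore asymptotically uniform.

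For the next $\varepsilon^{-1/2}$ units of fast time, while $v^n$ is near $v^*$, (5.1) gives
$$
|(v^n)'-F(v^n,K^*)|=\tilde O(\varepsilon^{1/2})=o(\varepsilon^{7/20}).
$$
Lemma 5.2(b) applies. The radius $r_0$ is reached after a further fast time $O(\varepsilon^{-1/10})$, at a point with the asserted limiting law. We take $t_n^+$ to be this hitting time. ∎

It remains to prove the deterministic estimate used in Step 4.

**Lemma 5.5.** *Suppose that $\ell_1=-\frac34L+O(\log L)$, $\kappa_1=\tilde O(\varepsilon^{1/2})$ and $R(0,\kappa_1,\varepsilon)=(\sqrt\gamma+o(1))\Lambda$. Then, uniformly over such data,*
$$
\partial_\ell H(\ell_1,\kappa_1)=-\frac{\omega+o(1)}{\sqrt{2\gamma}\,\Lambda}.
$$

*Proof.* Along the solution of (5.13), put $\mu=R(0,\kappa,\varepsilon)$. Then $R=\mu+(a+o(1))\rho$ and $d\mu/d\ell=(\gamma+o(1))\varepsilon/R$. So $\mu$ increases, $R\ge c(\Lambda+\rho)$, and $\kappa$ changes by $O(\Lambda)$ in total.

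Define $\ell_0$ by $e^{2\ell_0}=\Lambda/L$, so that $\ell_0-\ell_1=L/2+O(\log L)$. On $[\ell_1,\ell_0]$ we have $R\sim\mu$, and hence $d(\mu^2)/d\ell\sim2\gamma\varepsilon$. It follows that $R\sim\sqrt{2\gamma}\,\Lambda$ at $\ell_0$.

The variational equation for $\kappa$ has coefficients $O(1/L)$. Therefore
$$
|\partial_\kappa H(\ell,\kappa(\ell))|\le C\int_\ell^{\ell_*}(\Lambda+e^{2x})^{-2}dx .
$$
This is $O(1/\varepsilon)$ throughout. At $\ell_0$ it is $O(\Lambda^{-2}\log L)=o(1/\varepsilon)$.

Since $\theta+H$ is constant along solutions,
$$
R\,\partial_\ell H+\varepsilon g\cdot\partial_\kappa H+\Omega=0. \tag{5.14}
$$
Thus $\partial_\ell H=O(1/\Lambda)$ throughout, and at $\ell_0$ it has the asserted asymptotic value. Differentiating (5.14) with respect to $\ell$ shows that, along the solution,
$$
R\,\frac d{d\ell}(\partial_\ell H)=-2\rho\big(\partial_\rho R\,\partial_\ell H+\varepsilon\,\partial_\rho g\cdot\partial_\kappa H+\partial_\rho\Omega\big)=O(\rho/\Lambda).
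$$
So $\partial_\ell H$ changes by $O(e^{2\ell_0}\Lambda^{-2})=o(1/\Lambda)$ between $\ell_1$ and $\ell_0$. ∎

## 6. Examples

We first give a condition under which branching persists. Here a *saddle* is a hyperbolic equilibrium with one unstable eigenvalue, both of whose unstable branches converge to sinks. A weak source is *regular* if every outgoing orbit converges to a sink or a saddle, and in the second case the stable manifold is transverse to the surface of outgoing orbits.

**Lemma 6.1.** *Let $v^*$ be a regular weak source of $X$. Then only finitely many outgoing orbits converge to saddles. Let $X_l\to X$ in $C^\infty_{\rm loc}$, and let $v_l^*\to v^*$ be equilibria of $X_l$ with a pair of imaginary eigenvalues. For large $l$, the point $v_l^*$ is a regular weak source, and its destinations are the continuations of those of $v^*$. Their probabilities converge to those for $v^*$.*

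*Proof.* Consider a point of the circle $\Gamma$ that converges to a saddle. Flow a short arc around it, for a fixed time, into a small neighbourhood of the saddle. The image crosses the local stable manifold once, transversally. Its other points leave the neighbourhood near one of the two unstable branches, according to their side, and converge to the corresponding sink.

The exceptional points are therefore isolated. They form a closed set, so there are finitely many. Outside the arcs around them, the circle is a compact subset of a union of basins. This description persists under $C^1$-small changes of the field and the circle.

For large $l$, the point $v_l^*$ is a weak source. The coordinates (5.3) are obtained by solving finitely many invertible linear equations, so they can be chosen to converge. The local centre manifolds have uniform size and uniform $C^2$ bounds. By uniqueness of their limit, they converge in $C^1$. This proves regularity and identifies the destinations.

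Lemma 5.2(b) gives $\Gamma_l(\vartheta)\to\Gamma(\vartheta)$. By (5.5) and Fatou's lemma, each probability has lower limit at least $p(w)$. The probabilities sum to one, so they converge. ∎

In both examples we first choose $\phi_{\alpha\beta}=C_{\alpha\beta}f_{\alpha\beta}$. This determines $F$, which is smooth up to $K=0$. We then choose $C_{\alpha\beta}$, which sets the noise through
$$
\Sigma_\alpha=\sum_\beta C_{\alpha\beta}\,\mathbb E\phi_{\alpha\beta}(v_\beta+\sqrt{K_\beta}\,W).
$$

### 6.1. Two populations: proof of Theorem 4.3

**The fast flow.** Let $U'(x)=x(x^2-1)(x^2-4)$. Let $\psi$ be smooth and even, equal to $-x^2$ near $0$, negative on $(0,1)$ and positive on $(1,\infty)$. Consider
$$
x'=q,\qquad q'=-\psi(x)q-U'(x). \tag{6.1}
$$
The points $(\pm2,0)$ are sinks, and the points $(\pm1,0)$ are hyperbolic with one unstable direction. The origin is a weak source: there are no quadratic terms, and the only cubic term contributing to the Lyapunov coefficient is the negative damping $x^2q$. The energy $\mathcal E=q^2/2+U(x)$ satisfies $\mathcal E'=-\psi q^2$.

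Take an outgoing orbit of the origin, or an inward unstable branch of $(\pm1,0)$. Follow it while $|x|\le1$. On each maximal interval where $q\ne0$, the coordinate $x$ is monotone and $q$ starts from zero. Integrating $q\,dq/dx=-\psi q-U'$ gives $|q|\le q_0$, where $q_0$ depends only on $\psi|_{[-1,1]}$. Enlarge $\psi$ on $1<|x|<2$ so that
$$
\int_1^2\psi(x)\sqrt{2(U(1)-U(x))}\,dx>q_0^2/2. \tag{6.2}
$$

The energy increases in the strip $|x|<1$. By LaSalle's principle, an outgoing orbit that stays there converges to $(\pm1,0)$, and an inward branch must leave the strip.

Suppose that the orbit leaves through $x=1$; the other case is symmetric. While $1<x\le2$ and $\mathcal E\ge U(1)$, we have $q\ge\sqrt{2(U(1)-U(x))}$. By (6.2), the energy falls below $U(1)$ before $x$ reaches $2$. The orbit is then trapped and converges to $(2,0)$. The outward unstable branches are trapped immediately.

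Transversality is automatic in the plane. So the origin is regular, with two destinations, each of probability $1/2$ by symmetry. All the orbits considered lie in one compact set.

**The network.** For a constant $b$, put
$$
A_1(x)=bx-\int_0^x\psi,\qquad A_2=bA_1+U',\qquad y=A_1(x)-q .
$$
Then (6.1) becomes $x'=A_1(x)-y$, $y'=A_2(x)-by$. For large $b$, both $A_1$ and $A_2$ have positive derivative on the relevant range of $x$.

Outside a box containing the orbits above, modify $A_1$, $A_2$ and $A_3(y)=y$ so that they are odd and increasing, with Schwartz derivatives. For a large constant $b_0$ and small $\nu>0$, set
$$
\phi_{ee}=b_0+A_1,\quad\phi_{ei}=b_0+A_3,\quad\phi_{ie}=b_0+A_2,\quad\phi_{ii}=b_0+(b+2\nu)A_3 .
$$
Take $C_{\alpha\beta}=3\nu/b_0$, $\tau_\alpha=1$, $m=0$ and $k=(\nu,\nu)$.

Whatever the means do, both variances stay in an interval $[c\nu,C\nu]$ for all time. On this range, $F(\cdot,K)$ converges smoothly to the modified planar field as $\nu\to0$.

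By oddness, $v=0$ is always an equilibrium. Along it, $K_e=K_i=\nu(3-2e^{-2t})$. Also $\det J>0$ and $\operatorname{tr}J=K_e-2\nu+o(\nu)$, where the remainder has $K$-gradient $o(1)$. Stability is therefore lost at a time $\eta\to\frac12\log2$, with $\gamma>0$.

By Lemma 6.1, this is a branch point with two destinations, whose excitatory means are near $\pm2$. These remain sinks on the whole range of $K$, so there are no further jumps.

Now fix a small $\nu$. For nearby networks the variances stay in a slightly larger compact subset of $(0,\infty)^2$, where $F$ and $G$ change little in $C^\infty_{\rm loc}$. The basin condition at time $0$, the transverse crossing and the two sinks all persist. Lemma 6.1 completes the proof. ∎

### 6.2. Many populations: proof of Theorem 4.4

By approximation, we may assume that all entries of $\Pi$ are positive.

**Step 1: two registers.** We use two complex variables. One stores the current state while the other selects the next. Put $b_j=e^{2\pi ij/M}$, $\mathsf A_j=(b_j,0)$ and $\mathsf B_j=(0,b_j)$. Writing $z_2=re^{i\theta}$, define a field $X_+$ on $\mathbb C^2$ by
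$$
\begin{aligned}
r'&=r^3(1-r^2),\\
\theta'&=\psi_0(r)+r^3(1-r^2)\sum_j\varphi_j(z_1)\Upsilon_j(r,\theta)-\psi_1(r)\sin M\theta,\\
z_1'&=-z_1+(1-\psi_1(r))\sum_j\varphi_j(z_1)b_j .
\end{aligned}
$$
The smooth cutoffs $\psi_0,\psi_1,\varphi_j$ take values in $[0,1]$, and the functions are chosen as follows.

- $\psi_0=1$ near $0$, and $\psi_0=0$ for $r\ge1/4$.
- $\psi_1=0$ for $r\le3/4$, and $\psi_1=1$ for $r\ge7/8$.
- The $\varphi_j$ have disjoint supports, and $\varphi_j=1$ near $b_j$.
- $\Upsilon_j$ is smooth and supported in $1/4<r<3/4$. Across this annulus, the flow $d\theta/dr=\Upsilon_j$ maps consecutive arcs of lengths $2\pi\Pi_{jl}$ onto the arcs $|\theta-2\pi l/M|<\pi/M$.

The last choice is possible because every orientation-preserving circle diffeomorphism is isotopic to the identity.

Each $\mathsf A_j$ is a weak source. Its outgoing orbits have $z_1=b_j$ until $r=3/4$, and their angle at $r=1/4$ is their label plus a constant. All but $M$ of them converge to the sinks $\mathsf B_l$. The others converge to saddles on the unit circle of $z_2$. For $r\ge3/4$, the stable manifolds of these saddles are level sets of $\theta$, so transversality holds. Thus $\mathsf A_j$ is regular and $p(\mathsf B_l)=\Pi_{jl}$.

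Obtain $X_-$ by exchanging $z_1$ and $z_2$, and put $X_\mu=\frac{1+\mu}2X_++\frac{1-\mu}2X_-$. The points $\mathsf A_j,\mathsf B_j$ are equilibria for every $\mu$. At $\mathsf A_j$ the Jacobian is block diagonal. Its $z_1$ block is symmetric and negative definite for $\mu$ near $[-1,1]$, and the eigenvalues of its $z_2$ block have real part $(\mu-1)/2$. In this range, $\mathsf A_j$ is a sink for $\mu<1$, and likewise $\mathsf B_j$ is a sink for $\mu>-1$.

Choose a smooth map $\mathsf O$ with $\mathsf O(\mathsf A_j)=\mathsf O(\mathsf B_j)=o_j$. Add the equations
$$
o'=-o+\mathsf O(z_1,z_2),\qquad q'=-q+|z_2|^2-|z_1|^2,\qquad\mu'=-\mu+\mu_0,
$$
where $\mu_0$ is a parameter. For $x=(o,z_1,z_2,q,\mu)\in\mathbb R^{d+6}$, write the system as $x'=X(x)+\mu_0e_\mu$, where $e_\mu$ is the last coordinate vector.

The added directions are contracting, and $\mu=\mu_0$ on outgoing orbits. Regularity is preserved. So are the probabilities, by the observation after the proof of Lemma 4.2. We have $q=-1$ at $\mathsf A_j$, $q=1$ at $\mathsf B_j$, and $|q|\le1$ on all the connecting orbits.

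Finally, replace $X$ by a polynomial field close to it in $C^\infty_{\rm loc}$. By the implicit function theorem and Lemma 6.1, this picture persists. The equilibria, the critical values of $\mu_0$ and the probabilities change arbitrarily little.

**Step 2: excitatory and inhibitory populations.** We use hidden units, as in the approximation of flows by recurrent networks [7]. The $l$th powers of linear forms with nonnegative coefficients span the homogeneous polynomials of degree $l$. Hence
$$
X_\alpha(x)=\sum_lg_{\alpha l}(w_l\cdot x)
$$
for finitely many polynomials $g_{\alpha l}$ and nonnegative vectors $w_l$. Include a vector $w_0$ with $w_0\cdot x=q$.

Let each $x_\alpha$ be the mean of an excitatory population. Add inhibitory populations with means $y_l$, and one more inhibitory population $\mathrm c$, whose variance will serve as a clock. When all the other variances are zero, prescribe
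$$
\begin{aligned}
F_\alpha&=\sum_l\big[b\,w_l\cdot x-\big(b\,y_l-g_{\alpha l}(y_l)\big)\big]+\mathbf 1_{\{\alpha=\mu\}}\,\mu_0,\\
F_l&=\sum_\alpha w_{l\alpha}F_\alpha+w_l\cdot x-y_l,\\
F_{\mathrm c}&=q-y_0-\mathbb E\tanh(v_{\mathrm c}+\sqrt{K_{\mathrm c}}\,W),\\
\mu_0&=a_0-a_1\mathbb E\,\Psi(v_{\mathrm c}-1+\sqrt{K_{\mathrm c}}\,W).
\end{aligned}
$$
Here $\alpha$ runs over the coordinates of $x$, and $\Psi$ is the standard normal distribution function. At $v_{\mathrm c}=0$ we have $\mu_0=a_0-a_1\Psi(-(1+K_{\mathrm c})^{-1/2})$. Choose $a_0$ and $a_1>0$ so that this equals $1$ at $K_{\mathrm c}=3/2$ and $-1$ at $K_{\mathrm c}=5/2$. Its derivative in $K_{\mathrm c}$ is negative.

We have exactly $(y_l-w_l\cdot x)'=-(y_l-w_l\cdot x)$. The subspace $\{y_l=w_l\cdot x\text{ for all }l,\ v_{\mathrm c}=0\}$ is therefore invariant and linearly attracting, and it contains all the outgoing orbits. It carries the polynomial system of Step 1. The sinks, saddles, regular weak sources and probabilities are consequently those of Step 1.

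Take a box containing the relevant orbits in its interior, with $|q|\le3/2$. For large $b$, every component of $F$ has the form $\sum_\beta\chi_\beta\phi_{\alpha\beta}(v_\beta)$ on this box, with nondecreasing $\phi_{\alpha\beta}$ and with the $\mathrm c$ term averaged against its Gaussian. Extend the polynomial terms outside the box as nondecreasing functions with compactly supported derivatives.

Both signs occur, so we can add cancelling constants to bound all the $\phi_{\alpha\beta}$ below by a positive number. In doing so we arrange that $\phi_{\mathrm cq}(u)=2+u$ for $|u|\le3/2$.

**Step 3: the clock.** Put $\tau_\alpha=\tau=2h/\log3$ and $C_{\mathrm cq}=2/\tau$. Give every other $C_{\alpha\beta}$ the value $\nu$. Start from $\mathsf A_1$, with $k_{\mathrm c}=5/2$ and $k_\alpha=\nu$ otherwise.

For $\alpha\ne\mathrm c$, we have $K_\alpha\in[c\nu,C\nu]$ and $\dot K_\alpha=O(\nu)$ at all times. As $\nu\to0$,
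$$
\dot K_{\mathrm c}=\frac2\tau(2+q-K_{\mathrm c})+O(\nu).
$$
The following description holds up to errors that can be made arbitrarily small.

At $\mathsf A_j$, the variance $K_{\mathrm c}$ relaxes towards $1$. It falls from $5/2$ to $3/2$ in time $h$, and stability is then lost. We have $\gamma>0$, because the other variances contribute only $O(\nu)$ to $\dot\lambda$. By Lemma 6.1, this is a branch point with destinations $\mathsf B_l$ and probabilities $\Pi_{jl}$.

At $\mathsf B_l$, the variance relaxes towards $3$. It returns to $5/2$ in time $h$, and the same branching occurs with the registers exchanged.

These errors do not accumulate. At every jump, $F(\cdot,K)$ is uniformly close to one of the $2M$ critical fields of Step 2, and $K_{\mathrm c}$ is uniformly close to the corresponding critical value. For fixed small $\nu$, the same holds for all nearby networks, since their variances remain in a fixed compact subset of $(0,\infty)^P$. This proves properties 1–3 on an open set.

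For the last assertion, consider finitely supported laws on step functions that are constant on the intervals $[lh,(l+1)h)$ and vanish on $[0,h)$. As $h$ varies, these are weakly dense among the laws on $L^1([0,T];\mathbb R^d)$. Each is the law of a function of a finite Markov chain, whose state is the history so far. Apply properties 1–3 to this chain with $\delta$ small. ∎

## 7. Discussion and Conclusion

The abrupt change of activity anticipated in [10] does occur, and its outcome can be random. In the networks of Theorem 4.3, no deterministic equation for the population densities describes the limit beyond the first loss of stability. Averaging over $O(n^2)$ independent synapses leaves a trial-to-trial variability of order one. In the networks of Theorem 4.4, random switching continues indefinitely at a rate that does not vanish as $n\to\infty$.

The results have three limitations. First, Theorem 4.1 does not cover folds, supercritical Hopf points, or jumps to periodic or chaotic attractors. Second, we obtain no rate of convergence for the jump probabilities. Third, the examples are constructed, and they use the freedom in the model of [10] to choose a different propensity for each pair of populations. We have not estimated the size of the open sets, or shown that they contain physiologically fitted parameters.

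## Appendix: Bounds on Martingale Fluctuations

We use two standard results on square-integrable martingales started at zero.

First, if $M$ has jumps bounded by $b$ and predictable bracket bounded by $V$, then [16, Appendix B]
$$
\mathbb P\big(\sup|M|\ge x\big)\le2\exp\Big(-\frac{x^2}{2(V+bx)}\Big). \tag{A.1}
$$

Second, consider vector martingales whose jumps are bounded by constants tending to zero, and whose terminal predictable brackets converge in probability to a constant matrix. Their terminal values converge in law to the centred Gaussian with that covariance [8, Chapter VIII].

*Proof of Lemma 5.1.* Drop the index $\alpha$. Put $y^j=e^{t/\tau}x^j$ and $\mathsf V(t)=e^{2t/\tau}K^n(t)$. Then $y^j-y^j(0)$ is a martingale with bracket $\mathsf V(t)-k$. The process $\mathsf V$ is continuous, nondecreasing and bounded by a constant $V_0$.

Fix nonrandom $|w|\le r$, $b\in[0,1]$ and $V\in(k,V_0+1]$. For $x\le V$, set
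$$
U(y,x)=\mathbb E\varphi\big(w+b(y+\sqrt{V-x}\,W)\big).
$$
Then $\partial_xU+\frac12\partial_y^2U=0$, and the $y$-derivatives of $U$ of each positive order are uniformly bounded.

Apply Itô's formula to $n^{-1}\sum_jU(y^j,\mathsf V)$, stopped when $\mathsf V$ reaches $V$. The second-order terms cancel against $\partial_xU\,d\mathsf V$, leaving a drift $O(n\varepsilon^3)=O(\varepsilon)$. The martingale part has jumps $O(\varepsilon^3)$ and bracket $O(\varepsilon^2)$. By (A.1), it stays below $\varepsilon L$ in modulus outside an event of probability $2e^{-cL^2}$. By Hypothesis 3.2, the initial value is w.h.p. within $C\varepsilon L$ of $\mathbb E\varphi(w+b\sqrt V\,W)$, uniformly in the parameters.

A union bound gives, w.h.p., simultaneously on a grid of mesh $\varepsilon$ in $(w,b,V)$,
$$
\Big|n^{-1}\sum_jU(y^j(t),\mathsf V(t))-\mathbb E\varphi(w+b\sqrt V\,W)\Big|\le C\varepsilon L\quad\text{whenever }\mathsf V(t)<V .
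$$
Given $(w,t)$, choose a grid point within $\varepsilon$ of $(w,e^{-t/\tau},\mathsf V(t))$ in each coordinate, with $V>\mathsf V(t)$. The expression inside the modulus differs from $D(\varphi(w+\cdot),t)$ by at most $C\varepsilon(1+n^{-1}\sum_j|y^j(t)|)$. Finally, Hypothesis 3.2 and the inequalities of Doob and Markov give $\sup_{t\le T}n^{-1}\sum_j|y^j(t)|\le L$ w.h.p. ∎
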